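# A Sharp Threshold Between Convergent and Chaotic Internal Dynamics in 3D Path Following of Axisymmetric Underactuated AUVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the heading of an underactuated autonomous underwater vehicle that follows a three-dimensional path exactly forgets its initial value. We consider an axisymmetric six degree-of-freedom vehicle with linear damping in forward motion. The vehicle either keeps a constant surge velocity in still water or, for diagonal mass and damping matrices, has a prescribed velocity in a constant current, as in a formation. In both cases, we prove that there is a critical normalized curvature. Below it, all headings converge to each other exponentially on every path. Above it, some smooth periodic path makes the heading chaotic, and on some nonperiodic path almost no two headings converge. We locate the threshold within absolute constant factors. At constant surge, it lies strictly below the curvature $|Y/X|$ up to which sway and heave remain bounded. On planar paths, the transition does not occur.

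## 1. Introduction

A torpedo-shaped autonomous underwater vehicle (AUV) has no actuators in sway and heave. Once a controller holds it on a path at a commanded speed, the direction of its hull evolves according to internal dynamics that the controller cannot alter. This direction determines where the sensors point and which forces the actuators must supply. It is therefore important to know whether the path determines the heading in the long run.

For straight paths, the internal dynamics settle to an equilibrium (Børhaug et al., 2007). For curved paths, the usual result is boundedness. Belleter et al. (2016, 2019) prove that the sway velocity of a planar vessel is bounded if the curvature is small compared with the ratio $|Y/X|$ of two hydrodynamic coefficients. Matouš et al. (2021) obtain conditions of the same type for formations of five degree-of-freedom (5DOF) vehicles. Another approach improves the internal dynamics by controlling a different point of the vehicle (Consolini and Tosques, 2012; Paliotta et al., 2019).

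The closest work is Matouš et al. (2022), which treats formations of 6DOF vehicles without Euler angles and gives a sufficient condition for sway and heave to be bounded near the path. Boundedness leaves open whether the internal dynamics are *convergent* (Pavlov et al., 2004), that is, whether all their solutions approach each other.

This paper answers that question for axisymmetric vehicles under the two speed policies of Section 3. On planar paths, the internal dynamics are convergent throughout the range of curvatures that guarantees boundedness. In three dimensions, this is false. A single critical curvature separates exponential convergence on all paths from chaos on some periodic path, with no intermediate range. At constant surge, the critical curvature is always below $|Y/X|$. It becomes an arbitrarily small fraction of $|Y/X|$ as the algebraic loop found by Matouš et al. (2022) approaches singularity. The results apply to every controller that keeps the vehicle on the path under these speed policies.

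The proofs adapt several known ideas: contraction metrics (Lohmiller and Slotine, 1998), extremal norms (Rota and Strang, 1960), the oscillatory variations behind Goh's condition (Goh, 1966), rescaling near a tangency (Palis and Takens, 1993), and topological horseshoes (Kennedy and Yorke, 2001). Chaos is also known for a free body in an ideal fluid (Aref and Jones, 1993). Here, the body is damped and its position is perfectly controlled.

Section 2 presents the model, and Section 3 the speed policies. Section 4 derives a normal form of the internal dynamics. Section 5 states and proves the main theorem, with the explicit bounds deferred to the Appendix. Section 6 gives examples, and Section 7 concludes.

## 2. The AUV Model

Let $\mathbf p$ be the position, $\mathbf R\in SO(3)$ the orientation, and $\boldsymbol\omega=\langle p,q,r\rangle$ the angular velocity of a vehicle, where angled brackets denote column vectors. Let $\mathbf V_c$ be a constant irrotational current, and let $u,v,w$ be the surge, sway and heave velocities *relative to the water*. The model of Matouš et al. (2022) reads

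$$
\begin{aligned}
\dot{\mathbf p}&=\mathbf R\langle u,v,w\rangle+\mathbf V_c,\qquad \dot{\mathbf R}=\mathbf R\,\mathbf S(\boldsymbol\omega),\\
\dot v&=X_v(u)r+Y_v(u)v+Z_v(p)w,\\
\dot w&=X_w(u)q+Y_w(u)w+Z_w(p)v,
\end{aligned}\tag{1}
$$

where $\mathbf S(\boldsymbol\omega)$ is the cross-product matrix. The actuators assign $\dot u$ and $\dot{\boldsymbol\omega}$.

**Assumption 1.** The vehicle is axisymmetric: $X_v=-X_w=X$, $Y_v=Y_w=Y$, and $Z_v(p)=-Z_w(p)=p$.

**Assumption 2.** The vehicle moves forward, $u>0$. At the surge velocities that occur, $Y$ is a negative constant and $X=-au$ with a constant $a\in(0,1)$. We write $b=1-a$.

*Remark.* At constant surge, Assumption 2 only requires $Y<0$ and $-u<X<0$. For variable surge, it holds for diagonal mass and damping matrices with $m_{11}<m_{22}$, where $a=m_{11}/m_{22}$ and $Y=-d_{22}/m_{22}$. At zero sideslip in still water, the determinant of the algebraic loop in Matouš et al. (2022) equals $b^2$.

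Define the *heading* $\mathbf e=\mathbf R\langle1,0,0\rangle$, the projection $\boldsymbol\Pi=\mathbf I-\mathbf e\mathbf e^{\rm T}$, and the velocity through the water

$$\mathbf V=\dot{\mathbf p}-\mathbf V_c=u\mathbf e+\boldsymbol\eta,\qquad \boldsymbol\eta=\mathbf R\langle0,v,w\rangle .$$

Since $\dot{\mathbf e}=\mathbf R\langle0,r,-q\rangle$, the sway and heave equations are equivalent to $\boldsymbol\Pi\dot{\boldsymbol\eta}=X\dot{\mathbf e}+Y\boldsymbol\eta$. Using $\boldsymbol\Pi\dot{\mathbf V}=u\dot{\mathbf e}+\boldsymbol\Pi\dot{\boldsymbol\eta}$, we get

$$
b\,(\mathbf e^{\rm T}\mathbf V)\,\dot{\mathbf e}=\boldsymbol\Pi\big(\dot{\mathbf V}+|Y|\mathbf V\big).\tag{2}
$$

The roll rate does not appear in (2). Conversely, every smooth solution of (2), combined with any smooth roll motion, is a motion of (1) for suitable inputs.

## 3. Formation Path Following

Write $\mathbf V=U\mathbf T$ with $\|\mathbf T\|=1$. We complete $\mathbf T$ to a parallel orthonormal frame (Bishop, 1975),

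$$\dot{\mathbf T}=\Omega_1\mathbf N_1+\Omega_2\mathbf N_2,\qquad \dot{\mathbf N}_j=-\Omega_j\mathbf T,$$

and put $\Omega=\Omega_1+i\Omega_2$. For each speed policy, we now define a normalized curvature $k\in\mathbb C$ and a clock $s$.

**Case V (prescribed velocity).** Consider a formation that moves along a path $\mathbf p_p(\xi)$ with a given timing $\xi(t)$. Vehicle $j$ must be at $\mathbf p_p+\mathbf R_p\mathbf p^f_{f,j}$, where $\mathbf R_p$ is the path-tangential frame and $\mathbf p^f_{f,j}$ is a fixed offset. Thus $\mathbf V(t)$ is prescribed for each vehicle. We assume that $U$ lies between positive constants and that $|Y|+\dot U/U>0$, and we define

$$
k=\frac{a\,\Omega}{|Y|+\dot U/U},\qquad s=\frac1b\Big(|Y|\,t+\ln\frac{U(t)}{U(0)}\Big).\tag{3}
$$

**Case S (constant surge).** The vehicle follows a path in still water with $u$ constant. Let $\ell$ be the arc length and $\kappa=\Omega/U$ the complex curvature of the path. We define

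$$
k=\frac{\kappa}{\kappa_*},\qquad s=\frac{a\kappa_*}{b}\,\ell,\qquad \kappa_*=\Big|\frac YX\Big| .\tag{4}
$$

If $U$ is constant, then (3) takes the form (4) with $\kappa_*=|Y|/(aU)$. Hence, in both cases, every smooth function $k(s)$ comes from a smooth path in the frame that moves with the water.

A path has *level* $K$ if $|k|\le K$. It is *periodic* if $k(s+L)=e^{-i\alpha}k(s)$ for some $L>0$ and $\alpha\in\mathbb R$, so that it consists of congruent pieces. We seek the levels at which all headings converge to each other on every path. Headings are compared at equal $s$, which means equal time in Case V and equal arc length in Case S.

## 4. The Internal Dynamics

### 4.1 Normal form

Let $\beta\in[0,\pi/2)$ be the total sideslip angle and $\varphi$ its azimuth, so that

$$\mathbf e=\cos\beta\,\mathbf T+\sin\beta\,(\cos\varphi\,\mathbf N_1+\sin\varphi\,\mathbf N_2).$$

Write $\Omega e^{-i\varphi}=\Omega_\parallel+i\Omega_\perp$, and likewise for $k$. In the directions of increasing $\beta$ and $\varphi$, the components of $\dot{\mathbf e}$ are $\dot\beta+\Omega_\parallel$ and $\dot\varphi\sin\beta+\Omega_\perp\cos\beta$. Therefore, (2) becomes

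$$
b\dot\beta=a\Omega_\parallel-\Big(|Y|+\frac{\dot U}{U}\Big)\tan\beta,\qquad b\dot\varphi=ah\,\Omega_\perp,\qquad h=\cot\beta+\frac{\tan\beta}{a}.
$$

In Case S, we have $U=u/\cos\beta$ and thus $\dot U/U=\dot\beta\tan\beta$. With primes denoting $d/ds$, both cases reduce to

$$
\varrho'=k_\parallel-D(\varrho),\qquad \varphi'=h(\varrho)\,k_\perp .\tag{5}
$$

The table defines $\varrho$, $D$, and the auxiliary functions used below.

| | Case V | Case S |
|---|---|---|
| $\varrho$ | $\beta$ | $(\tan\beta-a\beta)/b$ |
| $D$ | $\tan\beta$ | $\sin\beta$ |
| $\bar K=\sup D$ | $\infty$ | $1$ |
| $y$ | $\tan^2\beta/a$ | $\tan^2\beta/(ab)$ |
| $E$ | $(1+ay)^{1/(2a)}$ | $e^{y/2}$ |
| $d_1$ | $1+ay$ | $\cos\beta/(1+ay)$ |
| $d_2$ | $1+y$ | $(1+by)\cos\beta$ |
| $\theta$ | $y-1$ | $(by-1)/(1+ay)$ |

In terms of the state $\zeta=\varrho e^{i\varphi}$, the system reads

$$
\zeta'=k+\frac{\varrho h-1}{\varrho^2}\,i\zeta\,\mathrm{Im}(k\bar\zeta)-\frac{D}{\varrho}\,\zeta .\tag{6}
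$$

Both fractions are even analytic functions of $\varrho$, so (6) is smooth at the origin. We call a solution for a measurable input with $|k|\le K$ a *motion of level* $K$. Three properties of (6) will be used.

- **(P1)** Since $\varrho'\le K-D$, the disc $\mathcal D_{K_1}=\{D\le K_1\}$ is forward invariant for $K\le K_1<\bar K$. If $K<K_1$, every motion of level $K$ enters it within time $\varrho(0)/(K_1-K)$.
- **(P2)** The system is invariant under $(\zeta,k)\mapsto(e^{i\alpha}\zeta,e^{i\alpha}k)$.
- **(P3)** The system can be solved for $k$, which is smooth in $\zeta$ and affine in $\zeta'$. Every Lipschitz curve is therefore a motion. Standing still requires $|k|=D$.

In Case S, (P1) gives bounded sway and heave whenever $\sup|\kappa|<|Y/X|$. For constant $k\ge1$, (5) has an unbounded solution.

### 4.2 Variational equation

Let $f=E\sin\beta$, and let the subscript $\varrho$ denote differentiation. In both cases, direct calculation gives

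$$f_\varrho=hf,\qquad D_\varrho=d_1,\qquad hD=d_2,\qquad h_\varrho=\theta/\sin^2\beta .$$

We measure perturbations in the metric $d\varrho^2+f^2d\varphi^2$. Since $f=\varrho+O(\varrho^3)$ is odd and analytic, this metric is smooth and agrees with the Euclidean one at the origin. Linearizing (5) with $\partial_\varphi k_\parallel=k_\perp$ and $\partial_\varphi k_\perp=-k_\parallel$, we find that $\boldsymbol\delta=\langle\delta\varrho,f\,\delta\varphi\rangle$ satisfies

$$
\boldsymbol\delta'=\begin{bmatrix}-d_1& \dfrac{k_\perp}{E\sin\beta}\\[2mm] \dfrac{k_\perp E\theta}{\sin\beta}&-d_2\end{bmatrix}\boldsymbol\delta=\big(\varphi'\mathbf A(\varrho)-\mathbf D(\varrho)\big)\boldsymbol\delta .\tag{7}
$$

Here $\mathbf D=\mathrm{diag}(d_1,d_2)$, and $\mathbf A$ is defined by substituting $k_\perp=\varphi'/h$. The trace is negative, so the flow contracts area in this metric. The table also shows that

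$$
(d_2/d_1)_\varrho>0\quad\text{for }\varrho>0.\tag{8}
$$

### 4.3 Planar paths

**Proposition 1.** *If $\mathbf V$ stays in a fixed plane through the origin and the path has level $K<\bar K$, then any two solutions of (6) converge to each other exponentially. The initial headings need not lie in the plane.*

*Proof.* We can choose the frame so that $k$ is real. Then (5) and $f_\varrho=hf$ give

$$
(f\sin\varphi)'=-d_2\,f\sin\varphi .\tag{9}
$$

By (P1), both solutions stay in a compact disc, where $d_1$ and $d_2$ have positive lower bounds. Thus $\mathrm{Im}\,\zeta$ decays exponentially. The real part $x$ of $\zeta$ satisfies $x'=k-D(x)+O(|\mathrm{Im}\,\zeta|)$, where $D$ is extended as an odd function. The claim follows from $D_\varrho=d_1>0$. ∎

### 4.4 The critical level

A *loop* is a motion on a finite interval that starts and ends at $\zeta=0$. Let $\Phi$ be the flow map of its input over that interval. The *gain* of the loop is the operator norm of the Jacobian $\mathrm d\Phi(0)$. We define

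$$
K_c=\sup\{K<\bar K:\ \text{every loop of level }K\text{ has gain at most }1\}.\tag{10}
$$

Let $\beta_c$ be the angle at which $D=K_c$. This is the steady sideslip on a circle of critical curvature. In each case, $K_c$ and $\beta_c$ depend only on $a$.

## 5. Closed-Loop Analysis

Under exact path following, the closed-loop heading obeys (6), regardless of the controller.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider Case V or Case S.*

**(a)** *Let $K<K_c$. There exist $\lambda>0$ and, for each compact set of initial states, a constant $C$ such that on every path of level $K$,*
$$|\zeta_1(s)-\zeta_2(s)|\le Ce^{-\lambda s}\,|\zeta_1(0)-\zeta_2(0)| .$$

**(b)** *Let $K_c<K<\bar K$. There exist a smooth periodic path of level $K$ and disjoint compact sets $Q_0,Q_1$ with the following property. For every binary sequence $(\iota_j)_{j\ge0}$, some solution satisfies $e^{ij\alpha}\zeta(jL)\in Q_{\iota_j}$ for all $j$.*

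**(c)** *Let $K_c<K<\bar K$. There exist a smooth path of level $K$ and $\varepsilon>0$ such that, for almost every pair of initial states,*
$$\limsup_{s\to\infty}|\zeta_1(s)-\zeta_2(s)|\ge\varepsilon .$$

**(d)** *The threshold satisfies*
$$
2a<\tan^2\beta_c\le8a\quad\text{(Case V)},\qquad 2ab<\tan^2\beta_c\le64\,ab\quad\text{(Case S)}.
$$

Part (d) is proven in the Appendix. It shows in particular that $0<K_c<\bar K$.

### 5.1 Proof of (a)

Fix $K<K_1<K_2<K_c$, and write $\mathcal D=\mathcal D_{K_1}$.

*Step 1: a nonincreasing norm.* By (P3), every sufficiently slow curve in $\mathcal D$ is a motion of level $K_2$. Moving along a segment at a fixed slow speed therefore connects any $\zeta,\hat\zeta\in\mathcal D$. The Jacobian of this connection is $\mathbf I+O(|\zeta-\hat\zeta|)$, and its inverse is uniformly bounded.

For $\zeta\in\mathcal D$ and a tangent vector $\boldsymbol\delta$, define

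$$\|\boldsymbol\delta\|_\zeta=\sup|\mathrm d\Phi(\zeta)\boldsymbol\delta|,$$

where the supremum is over all motions of level $K_2$ from $\zeta$ to $0$. Preceding such a motion by the connection from $0$ to $\zeta$ gives a loop, whose gain is at most one. Hence $\|\boldsymbol\delta\|_\zeta\le C|\boldsymbol\delta|$. The connection from $\zeta$ to $0$ gives $\|\boldsymbol\delta\|_\zeta\ge|\boldsymbol\delta|/C$. Thus $\|\cdot\|_\zeta$ is a norm.

By concatenation, this norm does not increase along any motion of level $K_2$ with endpoints in $\mathcal D$. Applying this to the connections between nearby points, in both directions, shows that it is continuous in $\zeta$.

*Step 2: strict decrease.* We claim that the norm of a nonzero perturbation strictly decreases along every motion of level $K$ in $\mathcal D$ of unit duration. If $\zeta\equiv0$, then $k=0$ and $\boldsymbol\delta'=-\boldsymbol\delta$, so the claim holds.

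Otherwise, suppose that the norm is constantly equal to one. Restrict the motion to a subinterval, relabeled $\tau\in[0,L]$, on which $\varrho>0$. Choose a linear functional $\boldsymbol\psi(L)$ that is bounded by $\|\cdot\|_{\zeta(L)}$ and satisfies $\boldsymbol\psi(L)\boldsymbol\delta(L)=1$. Propagate it by the adjoint of (7), so that $\boldsymbol\psi\boldsymbol\delta\equiv1$.

We compare the motion with curves $(\tilde\varrho(\tau),\varphi(\tau))$ that have the same endpoints and are traversed with the clock $ds=c(\tau)\,d\tau$. In this step, primes denote $d/d\tau$. The inputs of these curves are

$$\tilde k_\parallel=\tilde\varrho'/c+D(\tilde\varrho),\qquad \tilde k_\perp=\varphi'/\big(c\,h(\tilde\varrho)\big).$$

They have level $K_2$ if $c-1$, $\tilde\varrho-\varrho$ and $\tilde\varrho'-\varrho'$ are uniformly small. By (7) and Step 1, the perturbation with $\tilde{\boldsymbol\delta}(0)=\boldsymbol\delta(0)$ then satisfies

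$$
\tilde{\boldsymbol\delta}'=\big(\varphi'\mathbf A(\tilde\varrho)-c\,\mathbf D(\tilde\varrho)\big)\tilde{\boldsymbol\delta},\qquad \boldsymbol\psi(L)\tilde{\boldsymbol\delta}(L)\le1 .\tag{11}
$$

Let $\chi$ be any smooth function that vanishes at $0$ and $L$. First, take $\tilde\varrho=\varrho$ and $c=1+\epsilon\chi$. By (11), $\boldsymbol\psi(L)\tilde{\boldsymbol\delta}(L)$ has a maximum at $\epsilon=0$. Hence $\int\chi\,\boldsymbol\psi\mathbf D\boldsymbol\delta\,d\tau=0$, and so

$$
\boldsymbol\psi\mathbf D\boldsymbol\delta\equiv0.\tag{12}
$$

Next, fix a small $\epsilon>0$, let $\nu$ be a large multiple of $2\pi/L$, and take

$$c=1+\epsilon\cos\nu\tau,\qquad \tilde\varrho=\varrho+\frac\epsilon\nu\,\chi\cos\nu\tau .$$

Substitute $\tilde{\boldsymbol\delta}=\big(\mathbf I-\frac\epsilon\nu\sin(\nu\tau)\,\mathbf D(\varrho)\big)\hat{\boldsymbol\delta}$. This transformation is the identity at both endpoints, and it cancels the term $-\epsilon\cos(\nu\tau)\mathbf D$ in (11). We obtain

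$$
\hat{\boldsymbol\delta}'=\Big(\varphi'\mathbf A-\mathbf D-\frac{\epsilon^2}{2\nu}\,\chi\,\mathbf D_\varrho+\frac1\nu\mathbf W_\nu+O(\nu^{-2})\Big)\hat{\boldsymbol\delta}.
$$

Here $\mathbf W_\nu$ is a linear combination of $\cos\nu\tau$, $\sin\nu\tau$, $\cos2\nu\tau$ and $\sin2\nu\tau$, with bounded measurable matrix coefficients that do not depend on $\nu$. Variation of constants and the Riemann–Lebesgue lemma yield

$$
\boldsymbol\psi(L)\tilde{\boldsymbol\delta}(L)=1-\frac{\epsilon^2}{2\nu}\int_0^L\chi\,\boldsymbol\psi\mathbf D_\varrho\boldsymbol\delta\,d\tau+o(1/\nu).
$$

Since (11) holds for both $\chi$ and $-\chi$, we conclude that

$$
\boldsymbol\psi\mathbf D_\varrho\boldsymbol\delta\equiv0.\tag{13}
$$

By (8), the diagonal matrices $\mathbf D$ and $\mathbf D_\varrho$ are linearly independent, so their span contains $\mathbf I$. Equations (12) and (13) thus give $\boldsymbol\psi\boldsymbol\delta=0$, a contradiction.

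*Step 3: uniformity.* The inputs of level $K$ on $[0,1]$ form a weak-\* compact set. Since (6) is affine in $k$, the final state and perturbation depend continuously on the input in this topology, jointly with their initial values. The decrease in Step 2 is therefore by a uniform factor smaller than one. Consequently, the flow from $s_0$ to $s$ satisfies

$$
\|\mathrm d\Phi_{s,s_0}(\zeta)\|\le Ce^{-\lambda(s-s_0)},\qquad \zeta\in\mathcal D_{K_1}.\tag{14}
$$

By (P1), any larger compact disc is mapped into $\mathcal D_{K_1}$ in a uniformly bounded time, so (14) holds there with a larger $C$. Integrating along the segment between two initial states proves (a). ∎

### 5.2 Proof of (b)

*Step 1: a saddle.* By (10), there is a loop of level strictly below $K$ with gain larger than one. Extend its curve $\zeta$ by zero on two short intervals and mollify it. By (P3), the new input differs from the mollified old input by a uniformly small amount, and hence it is close to the old input in $L^1$. We obtain a smooth loop of level $K$ with gain larger than one, whose input vanishes near both ends.

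Let $\mathcal G$ consist of the maps $e^{i\alpha}\Phi$, where $\Phi$ is the identity or the flow map of a smooth loop of level $K$ whose input vanishes near both ends. By (P2), $\mathcal G$ is closed under composition. It contains all rotations and the flow maps of straight path segments. Moreover, extending the input by $k(s+L)=e^{-i\alpha}k(s)$ gives a smooth periodic path with

$$e^{ij\alpha}\zeta(jL)=(e^{i\alpha}\Phi)^j(\zeta(0)).$$

It thus suffices to find a map in $\mathcal G$ that realizes all binary itineraries.

By area contraction, $0<\det\mathrm d\Phi(0)<1$. The polar decomposition therefore gives $F\in\mathcal G$ whose Jacobian at $0$ has eigenvalues $\lambda_u>1>\lambda_s>0$, with $\lambda_u\lambda_s<1$. Choose smooth local coordinates $z$ in which the unstable manifold $W^u$ is the $z_1$-axis and the stable manifold $W^s$ is the $z_2$-axis. Then

$$
F(z)=\big(\lambda_uz_1(1+O(|z|)),\ \lambda_sz_2(1+O(|z|))\big).\tag{15}
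$$

*Step 2: a loop that bends a line.* Let $P\in\mathcal G$ come from a loop along which $\zeta$ is real, nonnegative, small, and not identically zero. Its input is real, so $P$ commutes with complex conjugation. Hence

$$P(x_1+ix_2)=c_1x_1+c_2x_1^2+c_3x_2^2+i\,(c_4x_2+c_5x_1x_2)+O(|x|^3).$$

Consider the real solution that starts at $x_1$, and extend $d_1,d_2$ as even functions. By (6) and (9), along this solution,

$$\partial_{x_1}\mathrm{Re}\,P=e^{-\int d_1ds},\qquad \partial_{x_2}\mathrm{Im}\,P=(1+O(x_1^2))\,e^{-\int d_2ds}.$$

Taking logarithmic derivatives at $x_1=0$ gives

$$
\frac{c_5}{c_4}-\frac{c_2}{c_1}=-\frac12\int(2d_2-d_1)_\varrho\,\frac{\partial\zeta}{\partial x_1}\,ds .\tag{16}
$$

We have $\partial\zeta/\partial x_1>0$. Also, $2d_2-d_1=1+c_0y+O(y^2)$, where $c_0=2-a$ in Case V and $c_0=a+2b-ab/2$ in Case S. Both values are positive, so (16) is nonzero.

The left side of (16), multiplied by $c_1c_4$, is the coefficient of $x_1^2x_2$ in the cross product of the linear and quadratic parts of $P$. Consequently, there is a direction such that $P$ maps every curve through $0$ with that direction and zero curvature at $0$ to a curve with nonzero curvature at $0$.

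*Step 3: a quadratic tangency.* If $W^u$ has zero curvature at $0$ in the $\zeta$-plane, rotate it into this direction and apply $P$. A straight path segment of duration $s$ acts as $\zeta\mapsto e^{-s}\zeta+O(|\zeta|^3)$, and thus multiplies the curvature at $0$ by $e^s$. We can therefore make the curvature exceed that of $W^s$ in modulus. A final rotation makes the two curves tangent.

Let $G\in\mathcal G$ be the resulting composition. In the coordinates $z$, the map $G_\alpha=e^{i\alpha}G$ has the form

$$
G_\alpha(z)=\big(g_1z_1+g_2z_1^2+O(|z_1|^3+|z_2|),\ \ g_3z_1+O(z_1^2+|z_2|)\big),
$$

where the $g_j$ are smooth in $\alpha$. We have $g_1(0)=0$, while $g_1'(0)$, $g_2(0)$ and $g_3(0)$ are nonzero.

*Step 4: rescaling.* For large $N$, choose $\alpha_N\to0$ with $g_1(\alpha_N)=5\lambda_u^{-N}$, and introduce coordinates $x$ by

$$z_1=-\frac{5\lambda_u^{-N}}{g_2(0)}\,x_1,\qquad z_2=-\frac{5g_3(0)\lambda_u^{-N}\lambda_s^N}{g_2(0)}\,x_2 .$$

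For bounded $x$, we have $z_2=o(\lambda_u^{-2N})$ because $\lambda_u\lambda_s<1$. Hence

$$
G_{\alpha_N}(z)=-\frac{5\lambda_u^{-N}}{g_2(0)}\Big(\lambda_u^{-N}\big(5x_1(1-x_1)+o(1)\big),\ \ g_3(0)\,x_1+o(1)\Big).
$$

By (15) and induction, the next $N$ iterates of $F$ stay within $O(\lambda_u^{-N})$ of the origin. The accumulated correction factors $(1+O(\lambda_u^{-N}))^N$ tend to one. Thus, uniformly on compact sets in the coordinates $x$,

$$
F^N\circ G_{\alpha_N}\ \longrightarrow\ \big(5x_1(1-x_1),\ x_1\big).\tag{17}
$$

Let $Q_0=[-0.1,0.4]\times[-2,2]$ and $Q_1=[0.6,1.1]\times[-2,2]$. The limit map sends the vertical sides of each rectangle to $x_1=-0.55$ and $x_1=1.2$, and it sends both rectangles into $|x_2|\le1.1$. Fix a large $N$. Then every curve that crosses either rectangle between its vertical sides contains a subcurve whose image crosses $Q_0$, and another whose image crosses $Q_1$.

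Any binary sequence thus determines a nested family of nonempty compact subcurves. A point in their intersection has the required itinerary. ∎

### 5.3 Proof of (c)

By (15), there is a small box $B=\{|z_1|,|z_2|\le\varepsilon_1\}$ on which $F$ preserves the sign of $z_1$, expands $|z_1|$ uniformly, and does not increase $|z_2|$. Take two points of $B$ on opposite sides of $W^s$ and iterate $F$ until one of them leaves $B$. Their $z_1$-coordinates then differ by more than $\varepsilon_1$. Their distance in the $\zeta$-plane is therefore at least a fixed $\varepsilon>0$, and we call them *separated*.

Let $\mathbb P$ be a probability measure with positive density on the initial states. Suppose that the path built so far has the map $\Psi\in\mathcal G$, and let $A$ be a set with $\mathbb P(A)>0$. We *cut* $A$ as follows.

Lines have measure zero, so by continuity some line through the origin divides $\Psi(A)$ into two parts of equal probability. Choose compact sets $A_+,A_-\subset A$ that are mapped into the two open half-planes and omit arbitrarily little probability. Their images avoid a double sector around the line.

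Straight path segments preserve rays and move compact sets uniformly to the origin. Append a long straight segment, followed by a rotation that makes the line tangent to $W^s$. The images of $A_\pm$ now lie in $B$, on opposite sides of $W^s$. By compactness, finitely many applications of $F$ then separate every pair in $A_+\times A_-$.

We build the path in rounds. Round $j$ starts from the set of all initial states and performs $2^j-1$ successive cuts, arranged in a binary tree. This produces $2^j$ sets of probability at most $2^{-j}$ each, and we omit at most $2^{-j}$ in total. Any two points in different sets are separated during the round. The pairs that are not separated thus have probability at most $3\cdot2^{-j}$. By the Borel–Cantelli lemma, almost every pair is separated in all but finitely many rounds. ∎

### 5.4 Formations with tracking errors

Below the threshold, exact tracking is not needed.

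**Corollary 3.** *Let Assumptions 1 and 2 hold, and let $\mathbf V_d$ be the prescribed velocity of a vehicle in Case V. Suppose that $\dot{\mathbf V}_d$ is bounded, that $|Y|+\dot U_d/U_d$ has a positive lower bound, and that $\sup|k|<K_c$. The last condition holds if, at all times,*

$$
\|\mathbf V_d\times\dot{\mathbf V}_d\|\le\sqrt{2/a}\,\big(|Y|\,\|\mathbf V_d\|^2+\mathbf V_d^{\rm T}\dot{\mathbf V}_d\big).\tag{18}
$$

*If a controller drives $\mathbf V-\mathbf V_d$ and its derivative to zero exponentially, then the heading converges exponentially to a motion that depends on neither the controller nor the initial state.*

*Proof.* By (3), condition (18) means $|k|\le\sqrt{2a}$, which is below $K_c$ by Theorem 2(d).

Choose $\sup|k|<K_0<K_1<K_c$. From some time on, the actual velocity has a level strictly below $K_0$. By (P1), the actual sideslip eventually satisfies $\tan\beta\le K_0$. Hence the state $\zeta$, measured relative to $\mathbf V_d$, stays in $\mathcal D_{K_1}$ after some time $t_0$.

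On this compact set, (2) differs from the nominal equation by an exponentially decaying term $g(t)$. With the nominal flow $\Phi$ indexed by time,

$$\zeta(t)-\Phi_{t,t_0}(\zeta(t_0))=\int_{t_0}^t\mathrm d\Phi_{t,\tau}(\zeta(\tau))\,g(\tau)\,d\tau .$$

Since $s=|Y|t/b+O(1)$, the integral decays exponentially by (14). By Theorem 2(a), the nominal solution in turn converges exponentially to the one that starts at zero sideslip. ∎

## 6. Examples

*A bistable helix.* Consider Case V with constant $U$ and the helix $k=\sqrt{10a}\,e^{6is}$. A steady motion satisfies $k_\parallel=\tan\beta$ and $hk_\perp=6$, that is,

$$y+\frac{36\,y}{(1+y)^2}=10 .$$

The solutions are $y=1,2,5$. The corresponding determinants of the matrix in (7) are $2(1+a)$, $-(1+2a)$ and $2(1+5a)$, and the trace is negative. The helix thus has two exponentially stable headings and a saddle. For $a=1/2$, the stable sideslip angles are approximately $35^\circ$ and $58^\circ$. Two identical vehicles can follow the same trajectory without error and keep these different angles forever.

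*The critical curvature at constant surge.* In Case S, Theorem 2(d) bounds $\kappa_c=K_c|Y/X|$ by

$$
\sqrt{\frac{2ab}{1+2ab}}\ <\ \frac{\kappa_c}{|Y/X|}\ \le\ \sqrt{\frac{64\,ab}{1+64\,ab}}\ \le\ \frac4{\sqrt{17}} .
$$

Every vehicle in the class considered therefore has chaotic paths within the curvature range that guarantees bounded sway and heave.

For $a=1/2$, convergence is guaranteed on all paths with curvature up to $0.57\,|Y/X|$, and $\beta_c$ exceeds $35^\circ$. For such a vehicle, gentle maneuvers are well inside the convergent range, and linear damping may be inaccurate near the threshold. As $a\to0$ or $a\to1$, however, both $\kappa_c/|Y/X|$ and $\beta_c$ are of order $\sqrt{ab}$. Chaos then occurs at arbitrarily small sideslip.

## 7. Conclusions and Future Work

For axisymmetric AUVs under the two speed policies considered, the internal dynamics of exact 3D path following have a sharp threshold. Below it, the path determines the long-term heading. Above it, there are paths on which the heading is chaotic although the path-following error is zero.

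The threshold is characterized by (10), but its value is determined here only within the bounds of Theorem 2(d). The analysis does not cover unequal sway and heave coefficients, nonlinear damping, actuator limits, or currents at constant surge. It also does not cover the speed law of Matouš et al. (2022), which couples the sideslip of all vehicles in the fleet.

## Appendix A. Proof of Theorem 2(d)

Let $y_K$ be the value of $y$ at which $D=K$. We must show that $2<y_{K_c}\le8$ in Case V and $2<y_{K_c}\le64$ in Case S.

### A.1 Lower bounds

Let $y_K=2$. By (7),

$$
\tfrac12\big(|\boldsymbol\delta|^2\big)'=-d_1\delta_1^2-d_2\delta_2^2+\frac{k_\perp S}{\sin\beta}\,\delta_1\delta_2,\qquad S=\frac1E+E\theta .
$$

At the origin, this form extends continuously to $-|\boldsymbol\delta|^2$. For $0<y\le2$, it is negative definite if

$$
K^2S^2<4d_1d_2\sin^2\beta .\tag{A.1}
$$

By compactness, negative definiteness on $\mathcal D_K$ persists for slightly larger $K$. Loops of level $K$ stay in $\mathcal D_K$, so (A.1) implies $y_{K_c}>2$.

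To verify (A.1), define

$$S_0=ye^{y/2}-2\sinh(y/2),\qquad S_1=2\sinh(y/2)-ye^{-y/2}.$$

The inequalities $\tanh x\le x\le\sinh x$ for $x\ge0$ give $0\le S_1\le S_0$. The power series of $S_0$ has nonnegative coefficients, with $S_0(0)=0$ and $S_0(2)=e+1/e<3.2$. By convexity, $S_0\le1.6\,y$ on $[0,2]$.

*Case V.* Since $K^2=2a$ and $d_1\sin^2\beta=ay$, condition (A.1) reads $S^2<2y(1+y)$. We have $\sqrt{1+y}\le E\le e^{y/2}$. Thus $E^2(1-y)\le1$, which gives $S\ge0$. Since $S$ is convex in $E$,

$$S\le\max\big\{y^2/\sqrt{1+y},\ S_0\big\}\le1.6\,y .$$

Therefore, $S^2\le2.56\,y^2<3y^2\le2y(1+y)$.

*Case S.* Since $\sin\beta/\tan\beta$ is decreasing, we have $K^2/\sin^2\beta\le2/y$. It thus suffices to show $S^2<2yd_1d_2$. From $(1+ay)S=bS_0-aS_1$, we get $(1+ay)^2S^2\le2.56\,y^2$. On the other hand, $\cos^2\beta=1/(1+aby)$ and $aby\le1/2$ give

$$(1+ay)^2\,2yd_1d_2=2y\Big(y+\frac1{1+aby}\Big)\ge2y\Big(y+\frac23\Big)\ge\frac83\,y^2>2.56\,y^2 .$$

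### A.2 Upper bounds

Fix $0<y<y_K$, and consider a loop of level $K$ with three phases.

1. Turn with $k_\parallel=K$ and $k_\perp=0$ until the sideslip reaches the value given by $y$.
2. Follow a helix with $k_\parallel=D$ and constant $k_\perp$, so that $y$ stays constant.
3. Reverse the turn, with $k_\parallel=-K$ and $k_\perp=0$, until $\zeta=0$.

*Case V.* Let $y_K>8$, $y=2$, and $k_\perp^2=K^2-D^2=a(y_K-2)$. During Phase 2, the matrix in (7) is constant, with determinant

$$(1+2a)\Big(3-\frac{y_K-2}{2}\Big)<0 .$$

It therefore has a positive eigenvalue. Phases 1 and 3 act on $\boldsymbol\delta$ by fixed invertible matrices, so the gain exceeds one if Phase 2 is long enough. Hence $y_{K_c}\le8$.

*Case S.* Let $y_K=64$, $y\in\{48,56\}$, and $\gamma^2=1-y/64$. Then $K^2-\sin^2\beta=K^2\gamma^2\cos^2\beta$. We follow the initial perturbation $\boldsymbol\delta=\langle1,0\rangle$.

In Phase 1, $\delta_2$ remains zero and $\delta_1$ is proportional to $\varrho'=K-D$. At the end of this phase,

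$$\delta_1=1-\frac{\sin\beta}{K}\ge\frac12\Big(1-\frac{\sin^2\beta}{K^2}\Big)=\frac{\gamma^2}{2(1+aby)} .$$

In Phase 2, take $k_\perp=\gamma\sin\beta\cos\beta$, which respects the level $K$. The matrix in (7) equals $\mathbf B\cos\beta$, where

$$\mathbf B=\begin{bmatrix}-1/(1+ay)&\gamma/E\\ \gamma E\theta&-(1+by)\end{bmatrix}.$$

The eigenvalues of $\mathbf B$ are $-m\pm\sigma$, with

$$m=\frac{2+y(1+aby)}{2(1+ay)},\qquad \sigma^2\ge\frac{y^2}{4(1+ay)^2}-\frac1{1+ay}>0 .$$

The lower-left entry of $e^{\tau\mathbf B}$ is $\gamma E\theta\,e^{-m\tau}\sinh(\sigma\tau)/\sigma$. We end Phase 2 at $\tau=1/m$, where the modulus of this entry is at least

$$\frac{\gamma E|\theta|}{e\,m}\ge\frac{2\gamma\,e^{y/2}\,|by-1|}{e\,(2+y)(1+aby)} .$$

In Phase 3, the two components are decoupled. Using $d\ln f=dD/D+dy/2$ and $D\le K$, we find that $\delta_2$ is multiplied by

$$\exp\Big(-\int_0^\varrho\frac{D}{K+D}\,d\ln f\Big)\ge\tfrac12\,e^{-y/4}.$$

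We now multiply the three factors. With $x=by$, we have $1+aby\le\min\{1+x,\,1+y/4\}$, so the gain is at least

$$
\frac{\gamma^3e^{y/4}}{2e\,(2+y)}\cdot\frac{|x-1|}{\min\{1+x,\ 1+y/4\}^2}.\tag{A.2}
$$

If $|56b-1|\ge0.03$, choose $y=56$. The first factor of (A.2) exceeds $168$. The second factor decreases on $[0,1]$, increases on $[1,3]$, decreases on $[3,14]$ to $13/225$, and increases afterwards. It is thus at least $0.03/2.03^2>0.007$.

Otherwise, choose $y=48$, so that $x<0.89$. The first factor exceeds $74$, and the second exceeds $0.11/1.89^2>0.03$.

In both cases the gain exceeds one, and hence $y_{K_c}\le64$. ∎
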